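# ON THE MINIMUM SLEWING TIME OF STRUCTURES WITH KELVIN–VOIGT DAMPING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the rest-to-rest rotation, by means of one bounded control, of a linear elastic structure with Kelvin–Voigt damping of retardation time $\kappa$. We assume that the squared natural frequencies are asymptotic to a multiple of $n^p$, $p>1$, and satisfy a gap condition, and that the input coefficients decay at most polynomially. This covers the linear model of the tube slewed by Baker and Polak. Exact rest cannot be attained, and we determine the time needed to approach it. We show that *(i)* the minimum time for the model with $N$ elastic modes is $2\kappa N+O(N^{1/3}\log N)$, *(ii)* the minimum time $\tau(\varepsilon)$ for the full model, with tolerance $\varepsilon$ on the final energy and squared pointing error, is such that $\tau(\varepsilon)^p\varepsilon^{\kappa/\tau(\varepsilon)}$ tends to an explicit constant as $\varepsilon\to0$, so that $\tau(\varepsilon)\sim(\kappa/p)\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and *(iii)* away from the final time, the rescaled switching times of the optimal control are asymptotically distributed according to a reflected Marchenko–Pastur law.

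## KEY WORDS

time optimal control, flexible structures, Kelvin–Voigt damping, modal approximation, switching times, logarithmic potentials.

## 1. INTRODUCTION

The question treated in this paper comes from the first computational experiment of Baker and Polak [Bak.1]. There, a viscoelastic tube carrying a tip mass is to be turned through $45^\circ$, from rest to rest, in minimum time, under a bound on the angular acceleration. Since their algorithms accept only inequality constraints, the authors relax each rest condition by $\varepsilon=10^{-4}$. We ask what becomes of the minimum time, and of the optimal control, as $\varepsilon\to0$.

For other models of rotating beams, exact rest-to-rest maneuvers exist, see, e.g., [Kra.1], and time optimal maneuvers for finitely many undamped modes are analyzed in [Sin.1]. Null controllability results are also available for beams with weaker, structural damping [Avd.1]. Kelvin–Voigt damping is different, because one branch of the spectrum accumulates at the finite point $-1/\kappa$. It is known from [Mic.1, Ros.1] that such an accumulation point rules out spectral controllability by a scalar control. For the linearized Benjamin–Bona–Mahony equation, [Mic.1] also estimates the norms of controls that act on finitely many modes. Later work restores controllability by moving the actuator [Mar.1, Cha.1]. To our knowledge, for a fixed and bounded actuator, neither the growth of the minimum time nor the form of the optimal controls has been determined. Switching densities over long horizons have been studied for finite dimensional linear systems [Dal.1].

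We answer both questions for linear structures that satisfy the spectral conditions in Assumption 2.1. The basic fact is that each high mode that is brought to rest costs, asymptotically, a time $2\kappa$, whatever the slewing angle and the control bound. The reason is that the factor $(1+\kappa\lambda)/(1-\kappa\lambda)$, which vanishes at the accumulation point and has modulus one on the imaginary axis, behaves like the delay $e^{2\kappa\lambda}$ near $\lambda=0$. We prove that this delay cannot be avoided, and we attain it with an explicit filter built from a Bessel function. The asymptotics of $\tau(\varepsilon)$ then follow from a suitable choice of the modes to be brought to rest. The switching rate of the optimal control at time $t$ turns out to be $(\pi\kappa)^{-1}\sqrt{t/(\tau-t)}$, in the limiting sense of Theorem 5.6.

Several of our tools are borrowed. Suppressing vibrations by placing zeros in the transform of the control is the idea of input shaping [Sin.2], and our treatment of the fast eigenvalues is the multiplier method of [Fat.1]. Lemma 4.1 is an instance of the constrained equilibrium method for discrete extremal polynomials [Rak.1, Kui.1], with the equilibrium measure written as a mixture of arcsine laws, as in [Buy.1]. The constant $2$ and the Marchenko–Pastur law are familiar from the theory of polynomials with the weight $e^{-s}$ [Saf.1].

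In Section 2, we formulate the problems. In Section 3, we treat modal approximations. In Section 4, we obtain the asymptotics of the minimum time, and in Section 5, the distribution of the switching times. In Section 6, we verify our assumptions for the tube.

## 2. FORMULATION OF SLEWING PROBLEMS

Let $\kappa,\bar u,\Theta_f>0$ be given, and let $G(\tau)\triangleq\{u\in L_2[0,\tau]\mid |u(t)|\le\bar u\text{ a.e.}\}$. We consider the system

$$\dot\Theta=\Omega,\qquad\dot\Omega=u,\qquad\ddot q_n+\kappa\mu_n\dot q_n+\mu_nq_n=b_nu,\quad n\ge1,\tag{2.1}$$

with zero initial conditions, where $0<\mu_1<\mu_2<\cdots$, and the $b_n$ are real, with $\sum b_n^2<\infty$. The following is assumed throughout.

**Assumption 2.1.** There exist $p>1$ and $\mu_*,r>0$ such that

*(i)* $\mu_n/n^p\to\mu_*$;

*(ii)* $\inf_n(\mu_{n+1}^{1/p}-\mu_n^{1/p})>0$;

*(iii)* $|b_n|\ge n^{-r}$ for all sufficiently large $n$. □

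The state $z=(\Theta,\Omega,(q_n,\dot q_n)_{n\ge1})$ lies in the Hilbert space $X$ with norm given by $\|z\|_X^2=\Theta^2+\Omega^2+\sum(\mu_nq_n^2+\dot q_n^2)$. We write (2.1) as $\dot z=Az+\mathbf bu$ and denote its solution by $z(t,u)$. Let $z_f\triangleq(\Theta_f,0,0)$, and let $\|\cdot\|_0$ be any norm equivalent to $\|\cdot\|_X$. Our two problems are

$$\mathbf P_\varepsilon:\quad\tau(\varepsilon)\triangleq\min\{\tau\mid u\in G(\tau),\ \|z(\tau,u)-z_f\|_0^2\le\varepsilon\},\tag{2.2a}$$

$$\mathbf P^N:\quad\tau_N\triangleq\min\{\tau\mid u\in G(\tau),\ \Theta(\tau)=\Theta_f,\ \Omega(\tau)=0,\ q_n(\tau)=\dot q_n(\tau)=0\text{ for }n\le N\},\tag{2.2b}$$

where $0<\varepsilon<\|z_f\|_0^2$ and $N\ge1$. Constraints of the form used in [Bak.1] result when $\|z\|_0^2$ is the largest of $\Theta^2$, $\Omega^2$, $\frac12\sum\dot q_n^2$ and $\frac12\sum\mu_nq_n^2$.

The reachable set $R(\tau)\triangleq\{z(\tau,u)\mid u\in G(\tau)\}$ is convex and weakly compact. It increases with $\tau$, since the start can be delayed. By weak compactness of the controls, the minima in (2.2) are attained whenever the problems are feasible.

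Measuring time in units of $\kappa$ replaces $(\kappa,\mu_n,\bar u)$ by $(1,\kappa^2\mu_n,\kappa^2\bar u)$, and $\|\cdot\|_0$ by another equivalent norm. Hence *in Sections 2–5 we set $\kappa=1$, except in the statements of the three theorems.* The letters $c,C$ denote positive constants that may depend on the data, but not on $N$, $\tau$, $\varepsilon$, $u$, or the index sets $S$ below.

Fix $n_0$ such that $\mu_n\ge9/2$ and $|b_n|\ge n^{-r}$ for $n\ge n_0$. For these $n$, the polynomial $\lambda^2+\mu_n\lambda+\mu_n$ has a *slow* root $\lambda_n^+\in[-3/2,-1)$ and a *fast* root $\lambda_n^-\in[-\mu_n,-\mu_n/2]$. Since $1/\lambda_n^++1/\lambda_n^-=-1$,

$$1/|\lambda_n^+|\ge1-2/\mu_n.\tag{2.3a}$$

The map $\zeta=\zeta(\lambda)\triangleq(1+\lambda)/(1-\lambda)$ takes the left half plane onto the unit disc. Let $x_n\triangleq-\zeta(\lambda_n^+)\in(0,1/5]$. Then $1/\mu_n=2x_n(1-x_n)/(1+x_n)^2$, and the derivative of the right hand side with respect to $x_n$ lies in $(0,2]$ on $[0,1/5]$. Hence, by Assumption 2.1,

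$$x_n\sim\frac1{2\mu_*n^p},\qquad x_n-x_{n'}\ge c\,\frac{n'-n}{(n')^{p+1}}\quad\text{for }n_0\le n<n'.\tag{2.3b}$$

In particular, $\sum x_n<\infty$.

The operator $A$ is the orthogonal sum of a nilpotent rigid body block and of stable $2\times2$ blocks $A_n$. For $n\ge n_0$, in the coordinates $(\sqrt{\mu_n}q_n,\dot q_n)$, the eigenvectors of $A_n$ are $(\sqrt{\mu_n},\lambda_n^\pm)$, and their directions tend to the two coordinate axes. Hence these blocks are diagonalized by matrices with bounded condition numbers. It follows that $A$ is similar to the direct sum of a finite matrix and a self-adjoint operator with spectrum in $(-\infty,-1]$. Thus $e^{sA}$ is holomorphic for $\operatorname{Re}s>0$, and $(\lambda-A)^{-1}$ is bounded on every set at a positive distance from the spectrum.

With $u\in G(\tau)$ we associate the entire function

$$\hat u(\lambda)\triangleq\int_0^\tau e^{\lambda s}u(\tau-s)\,ds,\qquad|\hat u(\lambda)|\le\bar u\,\tau\,e^{\tau(\operatorname{Re}\lambda)_+}.\tag{2.4a}$$

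Then $z(\tau,u)=\hat u(A)\mathbf b$, block by block. In particular,

$$\Omega(\tau)=\hat u(0),\qquad\Theta(\tau)=\hat u'(0),\qquad\dot q_n(\tau)-\lambda_n^\mp q_n(\tau)=b_n\hat u(\lambda_n^\pm),\quad n\ge n_0,\tag{2.4b}$$

and any mode $n$ is at rest at time $\tau$ if $\hat u$ is divisible by $\lambda^2+\mu_n\lambda+\mu_n$. The next result is the known obstruction of [Mic.1, Ros.1].

**Proposition 2.2.** For every $\tau>0$, $z_f\notin R(\tau)$.

**Proof.** If $z(\tau,u)=z_f$, then $\hat u$ vanishes at the points $\lambda_n^+$, which converge to $-1$. Hence $\hat u\equiv0$, which contradicts $\hat u'(0)=\Theta_f$. □

## 3. MODAL APPROXIMATIONS

In this section, $S$ denotes any set of $N\ge2$ integers $n\ge n_0$. We define

$$P_S(\zeta)\triangleq\prod_{n\in S}(\zeta+x_n),\qquad B_S(\lambda)\triangleq\prod_{n\in S}\frac{\zeta+x_n}{1+x_n\zeta}=\prod_{n\in S}\frac{|\lambda_n^+|+\lambda}{|\lambda_n^+|-\lambda},\tag{3.1a}$$

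$$M_S\triangleq\sup_{n\ge n_0}|P_S(-x_n)|,\qquad\delta_S(u)\triangleq\sum_{n\in S}\frac{|\hat u(\lambda_n^+)|}{|P_S'(-x_n)|}.\tag{3.1b}$$

We begin with a lower bound on the time needed to bring $N$ modes nearly to rest.

**Lemma 3.1.** Let $u\in G(\tau)$.

*(i)* For $\operatorname{Re}\lambda\le0$, $\ |\hat u(\lambda)|\le C\delta_S(u)+C(\tau+\delta_S(u))|B_S(\lambda)|$.

*(ii)* There exists an $N_0$, depending only on the data, such that if $N\ge N_0$, $\Theta(\tau)\ge\Theta_f/2$ and $\delta_S(u)\le\exp(-N^{3/4})$, then $\tau\ge2N-CN^{1/3}\log N$.

**Proof.** *(i)* Let $L(\zeta)$ be the polynomial of degree less than $N$ that takes the values $\hat u(\lambda_n^+)$ at $-x_n$, $n\in S$. By Lagrange's formula, $|L|\le\delta_S(u)\prod_{n\ge n_0}(1+x_n)=C\delta_S(u)$ on the unit disc. As a function of $\zeta$, $\hat u-L$ is bounded on the disc by $\bar u\tau+C\delta_S(u)$, and it vanishes at the zeros of the Blaschke product $B_S$. Division by $B_S$ preserves this bound, which proves *(i)*.

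*(ii)* We may assume that $\tau\le2N$. By Cauchy's estimate for $\hat u'(0)$, there is a $\lambda_0$ with $|\lambda_0|=1/N$ and $|\hat u(\lambda_0)|\ge\Theta_f/(2N)$. Let $\rho\triangleq N^{-1/3}$ and $\lambda=\lambda_0+\rho e^{i\varphi}$, so that $|\lambda|\le2\rho$.

Suppose first that $\operatorname{Re}\lambda\le0$. For $d\ge1$,

$$\Big|\frac{d+\lambda}{d-\lambda}\Big|^2=\frac{1-y}{1+y}\le e^{-2y},\qquad\text{where }y\triangleq\frac{2d|\operatorname{Re}\lambda|}{d^2+|\lambda|^2}\ge\frac{2|\operatorname{Re}\lambda|}{d\,(1+4\rho^2)}.$$

Making use of (2.3a) and of $N\rho^3=1$, we obtain

$$\log|B_S(\lambda)|\le-\frac{2N-C}{1+4\rho^2}\,|\operatorname{Re}\lambda|\le2N\operatorname{Re}\lambda+C.$$

For large $N$, we also have $\delta_S(u)\le\exp(-4N^{2/3})\le e^{2N\operatorname{Re}\lambda}$. Hence *(i)* gives $\log|\hat u(\lambda)|\le\log(CN)+2N\operatorname{Re}\lambda$. For $\operatorname{Re}\lambda\ge0$, (2.4a) gives $\log|\hat u(\lambda)|\le\log(CN)+\tau\operatorname{Re}\lambda$.

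Together these bounds form a function of $\operatorname{Re}\lambda$ with Lipschitz constant $2N$, so replacing $\operatorname{Re}\lambda$ by $\rho\cos\varphi$ changes it by at most $2$. Averaging the subharmonic function $\log|\hat u|$ over $\varphi$, we find that

$$\log\frac{\Theta_f}{2N}\le\log(CN)+\frac\rho\pi(\tau-2N),$$

which proves *(ii)*. □

For the converse, we need the following facts about the Bessel function $J_N$. First, $|J_N(s)|\le e^{|\operatorname{Im}s|}$; the zeros of $s^{-N}J_N(s)$ are real and of modulus greater than $N$; and $N^{1/3}J_N(N)$ is positive and has a positive limit [Wat.1]. Second, $|J_N(s)|\le N^{-1/3}$ for real $s$ [Lan.1]. We define the entire function

$$V_N(\lambda)\triangleq\frac{e^{N\lambda}(1-\lambda)^N}{J_N(N)}\cdot\frac{J_N(N\sqrt{1-\lambda^2})}{(\sqrt{1-\lambda^2})^N}.\tag{3.2a}$$

It is real on the real axis, $V_N(0)=1$, and, since the last factor is even,

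$$\zeta(\lambda)^NV_N(\lambda)=e^{2N\lambda}V_N(-\lambda).\tag{3.2b}$$

**Lemma 3.2.** For $N\ge2$ and $\operatorname{Re}\lambda<0$, $\ N^{-C/(1-|\zeta(\lambda)|)}\le|V_N(\lambda)|\le C$.

**Proof.** For real $\omega$, $|V_N(i\omega)|=|J_N(N\sqrt{1+\omega^2})|/J_N(N)\le C$. Since $|\operatorname{Im}\sqrt{1-\lambda^2}|\le|\operatorname{Re}\lambda|$, we have $|V_N|\le|\zeta|^{-N/2}/J_N(N)$ in the left half plane. Hence $V_N$ is bounded there, and the upper bound follows from the Phragmén–Lindelöf principle.

The zeros of $V_N$ other than $\lambda=1$ are imaginary. Hence $\log(C/|V_N|)$ is a nonnegative harmonic function of $\zeta$ in the unit disc. At $\zeta=0$ it is $O(\log N)$, because $V_N(-1)=e^{-N}N^N/(N!\,J_N(N))\ge cN^{-1/2}$. Harnack's inequality now gives the lower bound. □

The fast roots and the modes $n<n_0$ can be dealt with in a fixed time. Choose $p'\in(1,p)$, let $l_k$ be proportional to $k^{-p'}$, with $\sum_{k\ge1}l_k=1$, and let

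$$\Pi(\lambda)\triangleq\prod_{n<n_0}\frac{\lambda^2+\mu_n\lambda+\mu_n}{\mu_n}\prod_{n\ge n_0}\Big(1-\frac\lambda{\lambda_n^-}\Big),\qquad Y(\lambda)\triangleq\prod_{k\ge1}\frac{e^{l_k\lambda}-1}{l_k\lambda}.\tag{3.3a}$$

For $\tau_0\ge1$, we define

$$H(\lambda)\triangleq\Theta_f\,\lambda\,\Pi(\lambda)Y(\tau_0\lambda),\qquad U_S(\lambda)\triangleq H(\lambda)V_N(\lambda)\frac{P_S(\zeta(\lambda))}{P_S(1)}.\tag{3.3b}$$

The function $U_S$ is entire, since $V_N$ has a zero of order $N$ at $\lambda=1$.

**Lemma 3.3.** There exists a $\tau_0$, independent of $N$ and $S$, such that $U_S=\hat u_S$ for a control $u_S\in G(2N+\tau_0)$. At the final time, this control gives $\Theta=\Theta_f$ and $\Omega=0$, the modes $n<n_0$ and $n\in S$ are at rest, and

$$\|z(2N+\tau_0,u_S)-z_f\|_X\le CM_S.\tag{3.4}$$

**Proof.** Since $|\lambda_n^-|\ge cn^p$, we have $\log|\Pi(\lambda)|\le C(1+|\lambda|^{1/p})$. The $k$th factor of $Y$ is bounded by $e^{l_k(\operatorname{Re}\lambda)_+}\min\{1,2/(l_k|\lambda|)\}$, and $l_k|\lambda|\ge4$ for at least $c|\lambda|^{1/p'}-1$ indices $k$.

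Next, $|P_S(\zeta)|\le P_S(1)\max\{1,|\zeta|\}^N$. We apply Lemma 3.2 directly in the left half plane, and through (3.2b) in the right half plane. Since $1/p'>1/p$, we obtain

$$|U_S(\lambda)|\le C|\lambda|\exp\big((2N+\tau_0)(\operatorname{Re}\lambda)_+-c|\tau_0\lambda|^{1/p'}\big),\tag{3.5}$$

with constants independent of $\tau_0\ge1$. By the Paley–Wiener theorem, $U_S=\hat u_S$ for a real function $u_S$ on $[0,2N+\tau_0]$. By Fourier inversion, $|u_S|\le C\tau_0^{-2}$. We fix $\tau_0$ so that this is at most $\bar u$.

Clearly $U_S(0)=0$ and $U_S'(0)=\Theta_f$, and $U_S$ is divisible by $\lambda^2+\mu_n\lambda+\mu_n$ for $n<n_0$ and for $n\in S$. For all $n\ge n_0$, $U_S(\lambda_n^-)=0$ and $|U_S(\lambda_n^+)|\le CM_S$. Hence $\|U_S(A_n)\|\le CM_S$, and (3.4) follows from $\sum b_n^2<\infty$. □

**Theorem 3.4.** Suppose that Assumption 2.1 holds. Then there is a $C$ such that, for all sufficiently large $N$,

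$$2\kappa N-CN^{1/3}\log N\le\tau_N\le2\kappa N+C.$$

**Proof.** Take $S=\{n_0,\dots,N\}$. The control $u_S$ of Lemma 3.3 is feasible for $\mathbf P^N$. Conversely, every feasible $u$ has $\delta_S(u)=0$, by (2.4b), so that Lemma 3.1*(ii)* applies. □

## 4. THE MINIMUM TIME

We must now choose $S$ so that Lemmas 3.1 and 3.3 give matching bounds for the full model. Let

$$\gamma\triangleq\frac{\Gamma(\frac1p+\frac12)}{\sqrt\pi\,\Gamma(\frac1p+1)},\qquad\Lambda\triangleq\frac1{8\kappa^2\mu_*}\Big(\frac{2e\kappa}\gamma\Big)^p,\tag{4.1}$$

and, for $\kappa=1$ and real $N>0$, let $a(N)\triangleq N\log\big(\Lambda/(2N)^p\big)$.

**Lemma 4.1.** There exist sets $S_N$ of $N$ integers in $[n_0,CN^3]$ such that, as $N\to\infty$,

$$\log M_{S_N}\le a(N)+o(N),\qquad\min_{n\in S_N}\log|P_{S_N}'(-x_n)|\ge a(N)-o(N).\tag{4.2}$$

**Proof.** We proceed in four steps: *(a)* we define a limit distribution, *(b)* we select $S_N$, and *(c)*, *(d)* we prove the two inequalities.

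*(a)* Let $\omega_d$ be the arcsine distribution on $[0,d]$. Its potential $\int\log|\xi-\xi'|\,d\omega_d(\xi')$ is at least $\log(d/4)$ everywhere, with equality on $[0,d]$. Let $\nu\triangleq\int_0^1\omega_{(\gamma t)^{-p}}\,dt$. Then

$$\int\log|\xi-\xi'|\,d\nu(\xi')\ge F\triangleq p-\log(4\gamma^p),\quad\text{with equality for }0\le\xi\le\gamma^{-p}.\tag{4.3}$$

The image of $\nu$ under $\xi\mapsto\xi^{-1/p}$ is the law of $\gamma t\theta^{-1/p}$, where $t$ is uniform on $(0,1)$, and $\theta$ is independent of $t$, with law $\omega_1$. Its density at $y>0$ is

$$\gamma^{-1}\int_{\{\theta<(\gamma/y)^p\}}\theta^{1/p}\,d\omega_1(\theta).$$

Since $\int\theta^{1/p}d\omega_1=\gamma$, this density lies in $(0,1]$ and equals $1$ on $(0,\gamma]$. The mass beyond $y$ is at most $\omega_1([0,(\gamma/y)^p])\le Cy^{-1/2}$. Hence the quantile function $y(s)$, $0<s<1$, is continuous and satisfies

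$$y(s)=s\ \text{ for }s\le\gamma,\qquad y(s')-y(s)\ge s'-s\ \text{ for }s<s',\qquad y(s)\le C(1-s)^{-2}.\tag{4.4}$$

*(b)* Let $S_N\triangleq\{n_1,\dots,n_N\}$, where

$$n_k\triangleq n_0-1+\big\lceil(N+1)\,y\big(k/(N+1)\big)\big\rceil.$$

By (4.4), the $n_k$ increase strictly, $n_N\le CN^3$, and $S_N$ contains every integer in $[n_0,\gamma N]$. Let $\xi_n\triangleq2\mu_*N^px_n$ and $\nu_N\triangleq N^{-1}\sum_{n\in S_N}\delta_{\xi_n}$. If $k/N\to s\in(0,1)$, then $\xi_{n_k}\to y(s)^{-p}$, by (2.3b). Hence $\nu_N\to\nu$ weakly. Moreover, $\xi_{n_k}\le C(N/k)^p$, so that $\log(1+\xi)$ is uniformly integrable with respect to the $\nu_N$. Consequently, for each $\delta>0$,

$$\Phi_{N,\delta}(\xi)\triangleq\int\log\max\{|\xi-\xi'|,\delta\}\,d\nu_N(\xi')\ \to\ \int\log\max\{|\xi-\xi'|,\delta\}\,d\nu(\xi'),\tag{4.5}$$

uniformly for bounded $\xi$. We note that $a(N)=NF-N\log(2\mu_*N^p)$.

*(c)* If $P_{S_N}(-x_n)\ne0$, then $n>\gamma N$, and hence $\xi_n\le\gamma^{-p}+o(1)$, uniformly in such $n$. Also,

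$$\log|P_{S_N}(-x_n)|\le N\Phi_{N,\delta}(\xi_n)-N\log(2\mu_*N^p).$$

By (4.3) and Dini's theorem, the limit in (4.5) decreases to $F$ uniformly on $[0,\gamma^{-p}]$ as $\delta\downarrow0$. This proves the first inequality in (4.2).

*(d)* Let $1\le j<k\le N$ and $i\triangleq\lceil(j+k)/2\rceil$. Both $i-j$ and $N+1-i$ are at least $(k-j)/2$. By (4.4), $n_i\le CN^3/(k-j)^2$, and then (2.3b) gives

$$\xi_{n_j}-\xi_{n_k}\ge\xi_{n_j}-\xi_{n_i}\ge c\big((k-j)/N\big)^{2p+3}.$$

It follows that, for $\delta<1$ and every $k$,

$$\frac1N\sum_{j\ne k}\log|\xi_{n_k}-\xi_{n_j}|\ge\Phi_{N,\delta}(\xi_{n_k})-2\int_0^1\Big(\log\frac\delta{cs^{2p+3}}\Big)_+ds.$$

The integral tends to zero with $\delta$. Furthermore, $\liminf_N\inf_{\xi\ge0}\Phi_{N,\delta}(\xi)\ge F$. For bounded $\xi$ this follows from (4.3) and (4.5), and for large $\xi$ it follows from the tightness of the $\nu_N$. Undoing the scaling, we obtain the second inequality in (4.2). □

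If $u$ is feasible for $\mathbf P_\varepsilon$, then (2.4b) gives $|\hat u(\lambda_n^+)|\le C\sqrt{\mu_n\varepsilon}/|b_n|\le N^C\sqrt\varepsilon$ for $n\in S_N$. Therefore

$$\delta_{S_N}(u)\le\sqrt\varepsilon\,\exp\big(-a(N)+o(N)\big),\tag{4.6}$$

where the term $o(N)$ does not depend on $\varepsilon$ or $u$.

**Theorem 4.2.** Suppose that Assumption 2.1 holds. Then $\mathbf P_\varepsilon$ is feasible for every $\varepsilon>0$, $\tau(\varepsilon)\to\infty$ as $\varepsilon\to0$, and, with $\Lambda$ as in (4.1),

$$\lim_{\varepsilon\to0}\ \tau(\varepsilon)^p\,\varepsilon^{\kappa/\tau(\varepsilon)}=\Lambda.\tag{4.7a}$$

Consequently, with $L\triangleq\log(1/\varepsilon)$,

$$\tau(\varepsilon)=\frac{(\kappa/p)\,L}{\log L-\log\log L+\log\big(\kappa/(p\Lambda^{1/p})\big)+o(1)}.\tag{4.7b}$$

**Proof.** Feasibility follows from (3.4) and (4.2), because $a(N)/N\to-\infty$. Since the sets $R(\tau)$ are closed and increasing, Proposition 2.2 shows that $\tau\triangleq\tau(\varepsilon)\to\infty$. Since $a'(N)=O(\log N)$, we have $a(N)=a(\tau/2)+o(\tau)$ whenever $N=\tau/2+O(\sqrt\tau)$.

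First, let $N$ be the largest integer with $2N+\tau_0<\tau$. Then $u_{S_N}$ is not feasible for $\mathbf P_\varepsilon$, so that $\sqrt\varepsilon\le CM_{S_N}$. By (4.2), $\frac12\log\varepsilon\le a(\tau/2)+o(\tau)$.

Next, let $N\triangleq\lceil\tau/2+\sqrt\tau\rceil$, and let $u$ be optimal. For small $\varepsilon$, we have $\Theta(\tau)\ge\Theta_f/2$, while the conclusion of Lemma 3.1*(ii)* fails. Hence $\delta_{S_N}(u)>\exp(-N^{3/4})$, and (4.6) gives the reverse inequality. Thus

$$\tfrac12\log\varepsilon=a(\tau/2)+o(\tau)=\tfrac12\tau\log(\Lambda/\tau^p)+o(\tau),\tag{4.8}$$

which is (4.7a).

For general $\kappa$, (4.7a) reads $\tau\,[\log(\tau/\Lambda^{1/p})+o(1)]=\kappa L/p$. Hence $\log\tau\sim\log L$, and then $\log\tau=\log(\kappa L/p)-\log\log L+o(1)$. Substituting this in the bracket, we obtain (4.7b). □

Note that $\Lambda$ does not depend on $\Theta_f$, $\bar u$, the coefficients $b_n$, or the norm $\|\cdot\|_0$.

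## 5. OPTIMALITY CONDITIONS AND SWITCHING TIMES

In this section, $\tau=\tau(\varepsilon)$, $u$ is an optimal control for $\mathbf P_\varepsilon$, and limits are taken as $\varepsilon\to0$. We extend $\langle\ell,\cdot\rangle_X$ linearly to complex vectors.

**Lemma 5.1.** There exists an $\ell\in X$, with $\|\ell\|_X\le C\varepsilon^{-1/2}$, such that the *switching function* $\phi(s)\triangleq\langle\ell,e^{sA}\mathbf b\rangle_X$ satisfies

$$\phi(s)=s+\alpha+\psi(s),\qquad\int_0^\tau|\phi(s)|\,ds\le\Theta_f/\bar u,\tag{5.1}$$

where $\alpha\in\mathbb R$ and $\psi$ is the contribution of the elastic modes. The optimal control is unique, and $u(\tau-s)=\bar u\operatorname{sgn}\phi(s)$ a.e. It has finitely many switchings in $[0,t]$ for each $t<\tau$.

**Proof.** Since trajectories are continuous and $\tau>0$ is minimal, $R(\tau)$ does not meet the interior of the target set. Hence there is an $\ell\ne0$ such that

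$$\bar u\int_0^\tau|\phi|\,ds=\max_{z\in R(\tau)}\langle\ell,z\rangle_X\le\inf_{\|z-z_f\|_0^2\le\varepsilon}\langle\ell,z\rangle_X\le\langle\ell,z_f\rangle_X-c\sqrt\varepsilon\,\|\ell\|_X.$$

Thus the $\Theta$ component of $\ell$ is positive. Normalizing it to be $1$, we obtain (5.1) and the bound on $\ell$. Every optimal control attains the maximum above. Finally, $\phi$ is holomorphic for $\operatorname{Re}s>0$, and $\phi\not\equiv0$ because $\psi(s)\to0$ as $s\to+\infty$. Hence its zeros in $(0,\tau]$ are isolated, and the remaining claims follow. □

We will locate the zeros of $\phi$ by determining its size for complex $s=\tau\eta$. We write $\eta=\frac12(1+\cosh(\sigma+i\varphi))$, with $\sigma=\sigma(\eta)\ge0$, so that $\sigma(\eta)=0$ exactly on $[0,1]$. We define

$$\Psi(\eta)\triangleq\tfrac12(\sigma-\sinh\sigma\cos\varphi),\qquad d\mathfrak m(y)\triangleq\frac1\pi\sqrt{\frac{1-y}y}\,dy,\quad0<y<1.\tag{5.2a}$$

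The measure $\mathfrak m$ has mass $1/2$, and $2\mathfrak m$ is the Marchenko–Pastur law on $[0,1]$. The function $\Psi$ is continuous, harmonic off $[0,1]$, zero on $[0,1]$, negative on $(1,\infty)$, and positive at the nonreal points of a neighborhood of $(0,1)$. For some constant $c_0$,

$$\Psi(\eta)=\int\log|\eta-y|\,d\mathfrak m(y)-\operatorname{Re}\eta+c_0.\tag{5.2b}$$

Indeed, both sides are continuous, and off $[0,1]$ each is locally the real part of a primitive of $-\sqrt{1-1/\eta}$.

For $\sigma>0$, the set $D_\sigma\triangleq\{\lambda\mid|\zeta(\lambda)|<e^{-\sigma}\}$ is the disc with center $-\coth\sigma$ and radius $1/\sinh\sigma$. Fix $\sigma_0\in(0,1)$ such that $D_{\sigma_0}$ contains the eigenvalues of the blocks $A_n$, $n<n_0$, and let

$$\mathcal O\triangleq\{\eta\ne0\mid|\arg\eta|<\pi/8,\ \sigma(\eta)<\sigma_0\}.$$

This is a convex open set containing $(0,1]$, and $\mathcal O\setminus(0,1]$ is connected. On $\mathcal O$ we consider the subharmonic functions $f_\varepsilon(\eta)\triangleq\tau^{-1}\log|\psi(\tau\eta)|$.

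**Lemma 5.2.** As $\varepsilon\to0$, the $f_\varepsilon$ are uniformly bounded above on compact subsets of $\mathcal O$, and $\limsup f_\varepsilon(\eta)\le\Psi(\eta)$ for $\eta\in\mathcal O\setminus(0,1]$.

**Proof.** Fix $\sigma\in(0,\sigma_0)$; constants in this proof may depend on $\sigma$. Let $\mathcal C$ be the positively oriented boundary of

$$D_\sigma\cup\{-1-te^{i\theta}\mid t>0,\ |\theta|<\pi/4\}.$$

It consists of a circular arc and two rays. It lies in the open left half plane, at a positive distance from the spectrum of $A$, and it encloses all of the spectrum except $0$. Hence, for $|\arg s|<\pi/8$,

$$\psi(s)=\frac1{2\pi i}\int_{\mathcal C}e^{\lambda s}g(\lambda)\,d\lambda,\qquad g(\lambda)\triangleq\langle\ell,(\lambda-A)^{-1}\mathbf b\rangle_X.\tag{5.3}$$

To estimate $g$, let $N$ be the largest integer with $2N+\tau_0<\tau$, let $S=S_N$, and let $U(\lambda)\triangleq\lambda U_S(\lambda)$. By (3.5), $U(\lambda)=\int_0^\tau e^{\lambda t}v(t)\,dt$, with $|v|\le C$. Since $U$ has a double zero at the origin, the rigid body part of $U(A)\mathbf b$ vanishes. As in the proof of (3.4), and then by (4.2) and (4.8),

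$$\|U(A)\mathbf b\|_X\le CM_S\le\sqrt\varepsilon\,e^{o(\tau)}.$$

Multiplying the identity $(e^{\lambda t}-e^{tA})(\lambda-A)^{-1}=\int_0^te^{\lambda(t-s)}e^{sA}ds$ by $v(t)$ and integrating, we obtain

$$U(\lambda)g(\lambda)=\langle\ell,(\lambda-A)^{-1}U(A)\mathbf b\rangle_X+\int_0^\tau\phi(s)\int_s^\tau e^{\lambda(t-s)}v(t)\,dt\,ds.$$

In view of Lemma 5.1, $|Ug|\le e^{o(\tau)}$, uniformly on $\mathcal C$.

Next we bound the factors of $U$ from below on $\mathcal C$. There, $|\lambda|\ge c$, $|\zeta|\ge e^{-\sigma}$, and $1-|\zeta|^2=4|\operatorname{Re}\lambda|/|1-\lambda|^2\ge c/|\lambda|$.

*(a)* Since $e^\sigma x_n\le e/5$ and $\sum x_n<\infty$, we have $|P_S(\zeta)|/P_S(1)\ge ce^{-\sigma N}$.

*(b)* By Lemma 3.2, $|V_N(\lambda)|\ge N^{-C|\lambda|}$.

*(c)* In the open left half plane, $0<|Y|\le1$. Hence $|Y(\tau_0\lambda)|\ge e^{-C|\lambda|}$, by Harnack's inequality.

*(d)* The distance from $\lambda_n^-$ to $\mathcal C$ is at least $c|\lambda_n^-|$. Hence $\log|1-\lambda/\lambda_n^-|\ge-C|\lambda|/|\lambda_n^-|$, and therefore $|\Pi(\lambda)|\ge e^{-C|\lambda|}$.

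Thus $|g(\lambda)|\le\exp(\sigma\tau/2+o(\tau)|\lambda|)$, uniformly on $\mathcal C$. Now let

$$h_\sigma(\eta)\triangleq\sup_{\lambda\in D_\sigma}\operatorname{Re}(\lambda\eta)=\frac{|\eta|-\cosh\sigma\operatorname{Re}\eta}{\sinh\sigma}.$$

On the arc, $\operatorname{Re}(\lambda\eta)\le h_\sigma(\eta)$. On the rays $\lambda=-1-te^{\pm i\pi/4}$, we have $\operatorname{Re}(\lambda\eta)\le h_\sigma(\eta)-t|\eta|\cos(3\pi/8)$, because $-1\in D_\sigma$. Hence (5.3) gives

$$f_\varepsilon(\eta)\le h_\sigma(\eta)+\sigma/2+o(1),$$

uniformly on compact subsets of $\mathcal O$. This proves the first claim.

For the second, take $\sigma=\sigma(\eta)$. Then $2|\eta|=\cosh\sigma+\cos\varphi$ and $2\operatorname{Re}\eta=1+\cosh\sigma\cos\varphi$, so that $h_\sigma(\eta)+\sigma/2=\Psi(\eta)$. □

We will use the following compactness result, see [Hor.1, Theorem 4.1.9].

**Lemma 5.3.** Let $f_j$ be subharmonic on a domain and uniformly bounded above on compact sets. Unless $f_j\to-\infty$ uniformly on compact sets, a subsequence converges in $L_{1,\mathrm{loc}}$ to a subharmonic function $f$. Whenever $f_j\to f$ in this sense, $\limsup f_j=f$ a.e., and $\limsup\sup_K(f_j-h)\le\sup_K(f-h)$ for every compact $K$ and continuous $h$. □

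**Lemma 5.4.** $f_\varepsilon\to\Psi$ in $L_{1,\mathrm{loc}}(\mathcal O)$.

**Proof.** Fix $d>0$ with $d^2/4>d+\Theta_f/\bar u$. Since $\int_{\tau-d}^\tau|s+\alpha|\,ds\ge d^2/4$, (5.1) shows that, once $\tau>d$, $|\psi|\ge1$ at some point of $[\tau-d,\tau]$. By Lemmas 5.2 and 5.3, every sequence $\varepsilon\to0$ has a subsequence along which $f_\varepsilon$ converges to a subharmonic $f\le\Psi$, and $\sup_Kf\ge0$ for every small closed disc $K$ centered at $1$. By upper semicontinuity, $f(1)\ge0$.

The function $\Psi-f$ is nonnegative and superharmonic on the connected set $\mathcal O\setminus(0,1]$. Suppose that it is not identically zero there. Then it is positive. In the variable $\sigma+i\varphi$, a slit neighborhood of $\eta=1$ becomes a half disc $\{\sigma>0,\ \sigma^2+\varphi^2<r_0^2\}$. A positive superharmonic function on the half disc dominates a positive multiple of a Green function, away from its pole. Hence $\Psi-f\ge c\sigma$ near $(\sigma,\varphi)=(0,0)$.

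On the other hand, $\Psi=O(\sigma(\sigma^2+\varphi^2))$. Thus $f<0$ almost everywhere near $\eta=1$, and the submean value property contradicts $f(1)\ge0$. Hence $f=\Psi$. □

Lemma 5.4 will determine the distribution of the complex zeros of $\phi$ near the segment. To show that almost all of them are sign changes, we need one more result.

**Lemma 5.5.** For each $\beta\in(0,1/2)$ there is a $c>0$ such that, for small $\varepsilon$ and all polynomials $Q$ of degree at most $\beta\tau$,

$$\Big|\int_0^\tau u(\tau-s)e^{-s}Q(s)\,ds\Big|\le e^{-c\tau}\int_0^\infty e^{-s}|Q(s)|\,ds.$$

**Proof.** Let $\beta<\beta'<1/2$ and $N\triangleq\lfloor\beta'\tau\rfloor$. By (4.6) and (4.8), for small $\varepsilon$,

$$\delta_{S_N}(u)\le\exp\big(-(\tfrac12-\beta')p\tau\log\tau+O(\tau)\big)\le2^{-N}.$$

On the circle $|\zeta|=1/2$, we have $|B_{S_N}|\le C2^{-N}$, and hence $|\hat u|\le C\tau2^{-N}$, by Lemma 3.1*(i)*.

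Let $e_k(s)\triangleq e^{-s}L_k(2s)$, where $L_k$ is the Laguerre polynomial. By [Sze.1], the $\sqrt2e_k$ are orthonormal on $[0,\infty)$, $|e_k|\le1$ there, and

$$e^{\lambda s}=(1+\zeta)\sum_{k\ge0}(-\zeta)^ke_k(s),\qquad|\zeta|<1.$$

Cauchy's estimates for $\hat u/(1+\zeta)$ now give $|\int_0^\tau u(\tau-s)e_k(s)\,ds|\le C\tau2^{k-N}$. Finally, $e^{-s}Q(s)$ is a combination of the $e_k$, $k\le\beta\tau$, with coefficients bounded by $2\int_0^\infty e^{-s}|Q|\,ds$. The result follows by summation. □

**Theorem 5.6.** Suppose that Assumption 2.1 holds. Then $\mathbf P_\varepsilon$ has a unique optimal control, and this control is bang-bang. Let $\mathcal N_\varepsilon(t)$ be the number of its switchings in $(0,t]$. For every $x\in[0,1)$,

$$\lim_{\varepsilon\to0}\frac{\mathcal N_\varepsilon(x\,\tau(\varepsilon))}{\tau(\varepsilon)}=\frac1{\pi\kappa}\int_0^x\sqrt{\frac y{1-y}}\,dy=\frac{\arcsin\sqrt x-\sqrt{x(1-x)}}{\pi\kappa}.\tag{5.4}$$

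**Proof.** The first claim is contained in Lemma 5.1. Let $s_j$ be the sign changes of $\phi$ in $(0,\tau)$, and let $\nu_\varepsilon\triangleq\tau^{-1}\sum_j\delta_{s_j/\tau}$. The switchings occur at the times $\tau-s_j$. Hence it suffices to show that $\nu_\varepsilon\to\mathfrak m$ vaguely on $(0,1]$. We will show that *(a)* every sequence $\varepsilon\to0$ has a subsequence along which $\nu_\varepsilon$ converges to some $\nu\le\mathfrak m$, and *(b)* $\nu=\mathfrak m$.

*(a)* By Lemmas 5.3 and 5.4, $|\psi|\le e^{o(\tau)}$ on $[\tau/2,\tau]$. Hence $|\alpha|\le e^{o(\tau)}$, by (5.1). It follows that the functions $\tilde f_\varepsilon(\eta)\triangleq\tau^{-1}\log|\phi(\tau\eta)|$ are uniformly bounded above on compact subsets of $\mathcal O$. It also follows that they converge to $\Psi$ locally in measure on $\mathcal O\cap\{\Psi>0\}$, where $\psi$ dominates $s+\alpha$.

Along a subsequence, $\tilde f_\varepsilon$ therefore converges in $L_{1,\mathrm{loc}}(\mathcal O)$ to a subharmonic $\tilde f$. In a neighborhood of $(0,1)$, the subharmonic functions $\tilde f$ and $\Psi$ agree almost everywhere, and hence everywhere. By upper semicontinuity, $\tilde f(1)\ge0$.

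The measure $(2\pi)^{-1}\Delta\tilde f_\varepsilon$ counts the zeros of $\phi(\tau\,\cdot)$ with weight $1/\tau$, so it dominates $\nu_\varepsilon$. It converges vaguely to $(2\pi)^{-1}\Delta\tilde f$. By (5.2b), this limit equals $\mathfrak m$ near $(0,1)$, and it has no atom at $1$, because $\tilde f(1)>-\infty$. Passing to a further subsequence, we obtain $\nu_\varepsilon\to\nu\le\mathfrak m$ on $(0,1]$.

*(b)* Suppose that $\nu\ne\mathfrak m$. We will construct polynomials that violate Lemma 5.5. Choose $y_0\in(0,1)$ in the support of $\mathfrak m-\nu$, and $d>0$ such that $I\triangleq[y_0-4d,y_0+4d]\subset(0,1)$. Let $\varrho\ne0$ be the restriction of $\mathfrak m-\nu$ to $J\triangleq[y_0-d,y_0+d]$, let $\varrho^\pm$ be its translates by $\pm3d$, and let

$$\mathfrak m_1\triangleq\mathfrak m-\varrho+\tfrac12(\varrho^++\varrho^-).$$

For a measure $\mathfrak n$ on $[0,1]$ and $\eta\ge0$, let $W_{\mathfrak n}(\eta)\triangleq\int\log|\eta-y|\,d\mathfrak n(y)-\eta+c_0$. By (5.2b),

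$$W_{\mathfrak m_1}(\eta)=\Psi(\eta)+\frac12\int\log\Big|1-\frac{9d^2}{(\eta-y)^2}\Big|\,d\varrho(y).$$

The integrand is at least $\log(5/4)$ for $\eta\in J$, and it is negative for $\eta\notin I$. Hence, for some $\delta>0$, $W_{\mathfrak m_1}\ge4\delta$ on $J$, while $W_{\mathfrak m_1}\le0$ on $[0,\infty)\setminus I$.

The measure $\mathfrak r\triangleq\mathfrak m_1-\nu|_I$ is nonnegative and nonzero. All these measures have densities bounded by $Cy^{-1/2}$, so their logarithmic potentials are continuous and bounded below. Hence, for small $t>0$, the measure

$$\mathfrak m_2\triangleq\mathfrak m_1-t\mathfrak r=\nu|_I+(1-t)\mathfrak r$$

has mass less than $1/2$ and satisfies

$$W_{\mathfrak m_2}\ge3\delta\ \text{ on }J,\qquad W_{\mathfrak m_2}\le\delta\ \text{ on }[0,\infty)\setminus I.\tag{5.5}$$

Choose monic polynomials $R_\varepsilon$, with zeros in $[0,1]$, whose zero counting measures, multiplied by $2/\tau$, converge weakly to $(1-t)\mathfrak r$. Let

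$$Q_\varepsilon(s)\triangleq\pm e^{c_0\tau}R_\varepsilon(s/\tau)^2\prod_{s_j\in\tau I}\frac{s-s_j}\tau,$$

with the sign chosen so that $u(\tau-s)Q_\varepsilon(s)\ge0$ on $\tau I$. Since $\nu$ has no atoms, the zero counting measure of $Q_\varepsilon(\tau\,\cdot)$, divided by $\tau$, converges weakly to $\mathfrak m_2$. In particular, $\deg Q_\varepsilon\le\beta\tau$ for some $\beta<1/2$ and all small $\varepsilon$ in our subsequence.

The function $y\mapsto\int_J\log|\eta-y|\,d\eta$ is continuous. Hence Jensen's inequality and (5.5) give

$$\int_{\tau J}e^{-s}|Q_\varepsilon(s)|\,ds\ge e^{(3\delta-o(1))\tau}.$$

Outside $\tau I$, we use Lemma 5.3 and (5.5) for bounded $\eta=s/\tau$, and the bound $|Q_\varepsilon(\tau\eta)|\le e^{c_0\tau}\eta^{\tau/2}$ for large $\eta$. This gives

$$\int_{[0,\infty)\setminus\tau I}e^{-s}|Q_\varepsilon(s)|\,ds\le e^{(\delta+o(1))\tau}.$$

Since $|u|=\bar u$ a.e., we conclude that

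$$\int_0^\tau u(\tau-s)e^{-s}Q_\varepsilon(s)\,ds\ge(\bar u-o(1))\int_0^\infty e^{-s}|Q_\varepsilon(s)|\,ds,$$

which contradicts Lemma 5.5. □

## 6. APPLICATION TO THE SLEWING TUBE

Consider a tube of unit length, with mass density $m$, stiffness $EI$ and tip mass $m_0$, all positive, whose deflection $w(t,x)$ satisfies

$$mw_{tt}+EI(w+\kappa w_t)_{xxxx}=-\chi\,m\,x\,u,\qquad w(t,0)=w_x(t,0)=0,\tag{6.1a}$$

$$(w+\kappa w_t)_{xx}(t,1)=0,\qquad m_0w_{tt}(t,1)-EI(w+\kappa w_t)_{xxx}(t,1)=-m_0u,\tag{6.1b}$$

where $\chi\in\mathbb R$. The model in [Bak.1, Section 6] has $m_0=1$ and $\chi=1/(1+m/3)$. We read it with three conventions. The centrifugal term $\Omega^2w$ is omitted, as in the experiments reported there. The shear force in (6.1b) has the sign that makes the stiffness operator self-adjoint, which is opposite to the printed one. Finally, the kinetic energy includes that of the tip mass.

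Let $L_2[0,1]\times\mathbb R$ carry the scalar product with weights $m$ and $m_0$. The stiffness operator is defined by the form $EI\int_0^1(f'')^2dx$ on the pairs $(f,f(1))$ with $f\in H^2$ and $f(0)=f'(0)=0$. It is positive and has a compact inverse. Expansion in its orthonormal eigenvectors turns (6.1) into the elastic part of (2.1), with $\sum b_n^2<\infty$.

**Proposition 6.1.** The system (6.1) satisfies Assumption 2.1, with $p=4$ and $\mu_*=\pi^4EI/m$.

**Proof.** Let $\mu=EIk^4/m$, $k>0$, and $\vartheta\triangleq m_0/m$. Up to a factor, the only solution of $f''''=k^4f$ with $f(0)=f'(0)=f''(1)=0$ is

$$f(x)=\cosh kx-\cos kx-\frac{\cosh k+\cos k}{\sinh k+\sin k}\,(\sinh kx-\sin kx).$$

Hence the eigenvalues are simple. The remaining condition, $f'''(1)=-\vartheta k^4f(1)$, reads

$$1+\cosh k\cos k=\vartheta k(\cosh k\sin k-\sinh k\cos k).$$

After division by $\vartheta k\cosh k$, this becomes $\sin k-\cos k=O(1/k)$, where the derivative of the remainder is also $O(1/k)$. Hence $k_n=\pi(n+j_0+\frac14)+O(1/n)$ for some integer $j_0$, which proves *(i)* and *(ii)*.

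For $k=k_n$, the functions $f$ are uniformly bounded, since the quotient in their definition is $1+O(e^{-k})$. Moreover,

$$f(1)=\frac{2(1+\cosh k\cos k)}{\vartheta k(\sinh k+\sin k)},\qquad\text{so that}\qquad|f(1)|\sim\frac{\sqrt2}{\vartheta k}.$$

Integration by parts gives $k^4\int_0^1xf\,dx=f'''(1)+f''(0)$, and hence $m\int_0^1xf\,dx+m_0f(1)=2m/k^2$. Therefore

$$|b_n|\,\|(f,f(1))\|=\big|2\chi m/k^2+(1-\chi)m_0f(1)\big|.$$

The right hand side has exact order $k^{-2}$ if $\chi=1$, and $k^{-1}$ otherwise. This proves *(iii)*. □

Thus Theorems 3.4, 4.2 and 5.6 apply to the tube, with $\gamma=0.7627\ldots$ and

$$\tau_N\sim2\kappa N,\qquad\tau(\varepsilon)\sim\frac\kappa4\,\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)},\qquad\Lambda=\frac{2e^4\kappa^2m}{\pi^4\gamma^4EI}.$$

For the data in [Bak.1], $\kappa=0.01$ seconds, so that each retained mode asymptotically adds $20$ milliseconds to the exact maneuver. At $\varepsilon=10^{-4}$, the leading term for $\tau(\varepsilon)$ is only about $0.01$ seconds. The time of $0.7886$ seconds reported there is close to the rigid body minimum and lies far outside the asymptotic regime, so our results do not conflict with it.

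## 7. CONCLUSION

For linear Kelvin–Voigt structures with one bounded control that satisfy Assumption 2.1, we have found the rates, with their constants, at which the minimum slewing time diverges as modes are added or as the tolerance is reduced. We have also found the limiting distribution of the optimal switching times. Theorem 5.6 does not count the switchings in a final interval of length $o(\tau)$, where the fast eigenvalues act. Our proofs rely on time invariance, and they do not cover the model in which the term $\Omega^2w$ is retained.
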